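\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\stopmark}{\hfill$\blacksquare$}

\title{Neural Causal Models by Pairwise Cancellation:\\ Substitution, Expressiveness, and Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural causal model (NCM) is a structural causal model (SCM) whose mechanisms are neural networks fed with uniform noise. Xia, Lee, Bengio, and Bareinboim (2021) proved that a causal effect is identifiable among the NCMs built on a causal diagram exactly when it is identifiable among all SCMs with that diagram. The difficulty is that a finite network must reproduce, with no error, a model whose latent variables and mechanisms are arbitrary. Existing arguments import a finite-state theorem for latent variables and then assemble Boolean circuits. In this paper, we give a complete proof of about one page from two identities. The first, $G(a,b)=h(a)g(b)-h(b)g(a)$, cancels one constraint at a time and lets us replace any latent variable by a step function of uniform noise. The second is a telescoping sum that writes the resulting mechanisms as networks. The only external result used is Fubini's theorem. The proof preserves all counterfactual distributions, needs no positivity assumption, and uses two hidden layers.
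\end{abstract}

\section{Introduction}

Neural networks are usually trusted as models because they can approximate any reasonable function. In causal inference, approximation is not enough. To decide whether an effect is \emph{identifiable}, one asks whether all models that reproduce the observational distribution \emph{exactly} agree on that effect \cite{pearl}. A class of models can be dense and still miss the two models that witness a disagreement.

Xia, Lee, Bengio, and Bareinboim \cite{xia21} showed that neural causal models (NCMs) miss no such witnesses. Their main theorem, the \emph{graphical-neural equivalence} \cite[Thm.~4]{xia21}, says that identification among the NCMs constrained by a diagram $\cG$ coincides with identification among all structural causal models (SCMs) inducing $\cG$. Its substance is a representation theorem \cite[Thm.~3]{xia21}, later extended to counterfactuals \cite[Thm.~2]{xia23}: each such SCM has an exact neural counterpart. Two tasks are involved in proving it.

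The first task is to make the latent variables finite. Both papers import this step from the theory of canonical SCMs \cite[Thm.~1]{ztb}. The shortest treatment we know is that of Rosset, Gisin, and Wolfe \cite{rgw}, who replace the latent variables one at a time, a method still in use \cite{becsi}. Each replacement needs the fact that the mean of a random vector is a finite convex combination of its values, even when these values do not form a closed set. This fact is part of Richter's theorem \cite{richter}. It is usually proved with supporting hyperplanes and the topology of convex sets \cite{bayer}, while \cite[App.~A]{rgw} proves it by splitting, shearing, and projecting the set of values.

The second task is to turn the finite model into networks. In \cite[Lems.~3--5]{xia21} this is done with Boolean gates, disjunctive normal forms, one-hot encoders and decoders, and a sampling network.

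Our goal is a proof in which each task takes one formula. We keep the one-at-a-time replacement of \cite{rgw} and the grouping of latent variables by cliques of \cite{xia21}. The theorems are due to \cite{xia21,xia23}; our contributions concern their proof:

\begin{enumerate}[leftmargin=*]
\item {[Sec.~\ref{sec:rep}]} We prove that a latent variable can be replaced by a step function of uniform noise (Lem.~\ref{lem:step}), by pairing points at which a constraint has opposite signs. No separation theorem, topology, change of coordinates, or Carath\'eodory's theorem is needed.\footnote{The pairing is the elimination step of Fourier and Motzkin \cite{williams}. It also underlies the classical decomposition of a centered law on the line into centered two-point laws, familiar from Skorokhod embedding; see \cite{pinelis}. The closest earlier proof is \cite[App.~A]{rgw}, which also splits by the sign of a coordinate and inducts on dimension. Appendix~\ref{app:compare} compares the two.}
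\item {[Sec.~\ref{sec:rep}]} We insert these step functions into the \emph{original} mechanisms and write the result as a network in one line (Lem.~\ref{lem:net}). This gives the representation theorem on all three causal layers, with no canonical model (Thm.~\ref{thm:rep}).
\item {[Sec.~\ref{sec:id}]} We deduce the graphical-neural equivalence at full strength (Thm.~\ref{thm:id}).
\end{enumerate}
Appendix~\ref{app:proofs} contains all the proofs.

\subsection{Preliminaries}

We use the setting of \cite{xia21}. Bold letters denote sets of variables or their values. The endogenous variables form a finite set $\bV$. Each $V\in\bV$ has a finite domain, coded as a subset of $\bbR$.

\begin{definition}[SCM and Causal Diagram]\label{def:scm}
An SCM $\cM$ over $\bV$ consists of mutually independent exogenous variables $\bU$, with values in arbitrary measurable spaces, and a measurable mechanism $v\leftarrow f_V(\mathbf{pa}_V,\mathbf{u}_V)$ for each $V\in\bV$, with arguments $\mathbf{Pa}_V\subseteq\bV$ and $\bU_V\subseteq\bU$. Its diagram has an arrow $V'\to V$ when $V'\in\mathbf{Pa}_V$, and a bidirected edge between distinct $V,V'$ when $\bU_V\cap\bU_{V'}\neq\emptyset$. The arrows must form no cycle. \stopmark
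\end{definition}

As in \cite[App.~A.2--A.3]{xia21}, edges are read from the argument lists, and confounding arises from sharing independent exogenous variables.\footnote{The same independence convention is used in \cite{ztb,ejaz}. It is needed for the theorem to be true; see Example~\ref{ex:indep}.} An intervention $do(\bx)$ replaces the mechanisms of $\mathbf{X}\subseteq\bV$ by the constants $\bx$. Solving the equations in topological order then gives a measurable function $\bV_{\bx}(\mathbf{u})$.

\begin{definition}[Layers and Consistency]
The layer $L_1(\cM)$ is the law $P^{\cM}(\bV)$ under the empty intervention. The layer $L_2(\cM)$ lists the laws $P^{\cM}(\bV\mid do(\bx))$ of the individual $\bV_{\bx}(\bU)$. The layer $L_3(\cM)$ is the joint law of all the $\bV_{\bx}(\bU)$. Two models are $L_i$-consistent if their layers $L_i$ are equal. \stopmark
\end{definition}

In words, $L_3$ records every counterfactual probability, and it determines $L_2$ and $L_1$.

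\section{Neural Causal Models and Exact Representation}\label{sec:rep}

In this section, we state the representation theorem and the two lemmas behind it. Let $\sigma(z)=1$ for $z\ge0$ and $\sigma(z)=0$ otherwise. A \emph{network} is a multi-layer perceptron with activation $\sigma$ and a linear output unit, as in the proofs of \cite{xia21}. All results below remain true for any larger class of measurable feedforward networks.

\begin{definition}[$\cG$-Constrained NCM {\cite[Defs.~3, 7]{xia21}}]\label{def:ncm}
Let $\bC_1,\dots,\bC_k$ be the maximal cliques of the bidirected part of $\cG$, isolated vertices included. A $\cG$-constrained NCM is an SCM with independent $\mathrm{Unif}(0,1)$ exogenous variables $\widehat U_1,\dots,\widehat U_k$ in which the mechanism of each $V$ is a network. The inputs of this network are the parents of $V$ in $\cG$ and those $\widehat U_j$ with $V\in\bC_j$. \stopmark
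\end{definition}

Call $s:[0,1]\to S$ a \emph{step function} if $[0,1]$ splits into finitely many intervals, each containing its left endpoint, on which $s$ is constant. The first lemma says that a step function of uniform noise can imitate any random variable in finitely many expectations. It is Richter's theorem without the bound on the number of atoms.

\begin{lemma}[Step Substitution]\label{lem:step}
Let $(S,\mu)$ be a probability space and let $g:S\to\bbR^d$ be bounded and measurable. There is a step function $s:[0,1]\to S$ with $\int_0^1 g(s(t))\,dt=\int g\,d\mu$. \stopmark
\end{lemma}

The second lemma is a form of the folklore fact that threshold networks can store finite tables (cf.~\cite{baum}).

\begin{lemma}[Threshold Lookup]\label{lem:net}
Let $T\subset\bbR$ be finite and let $D\subseteq\bbR^m$. Suppose that the value of $f:D\to\bbR$ at $x$ depends only on the bits $\sigma(x_i-t)$, for $1\le i\le m$ and $t\in T$. Then $f$ is computed on $D$ by a network with two hidden layers. \stopmark
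\end{lemma}

The lemmas fit together because any mechanism, however irregular, satisfies the hypothesis of Lem.~\ref{lem:net} once step functions are substituted for its exogenous arguments.

\begin{theorem}[$L_3$-$\cG$ Representation]\label{thm:rep}
Every SCM $\cM^*$ with diagram $\cG$ is $L_3$-consistent with a $\cG$-constrained NCM whose networks have two hidden layers. \stopmark
\end{theorem}

This contains \cite[Thm.~3]{xia21} and \cite[Thm.~2]{xia23}. The unconstrained result \cite[Thm.~1]{xia21}, which has a separate proof there, is the case of a single clique.

\begin{corollary}[Unconstrained Expressiveness]\label{cor:free}
Every SCM, even one with dependent exogenous variables, is $L_3$-consistent with an NCM that has a single uniform exogenous variable. \stopmark
\end{corollary}

\section{The Identification Problem for Neural Models}\label{sec:id}

We now turn to inference across layers. Let $\Omega^*(\cG)$ be the class of SCMs with diagram $\cG$, and let $\Omega(\cG)$ be the class of $\cG$-constrained NCMs.

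\begin{definition}[Graphical and Neural Identification]\label{def:id}
Fix $\cM^*\in\Omega^*(\cG)$, its observational distribution $P(\bV)$, and a query $Q=P(\by\mid do(\bx))$. For a class $\mathcal C$ of models, put
\[
I(\mathcal C)=\{P^{\cM}(\by\mid do(\bx)) : \cM\in\mathcal C,\ P^{\cM}(\bV)=P(\bV)\}.
\]
The query is \emph{identifiable} from $\cG$ and $P(\bV)$ if $I(\Omega^*(\cG))$ has at most one element. It is \emph{neural identifiable} from $\Omega(\cG)$ and $P(\bV)$ if $I(\Omega(\cG))$ has at most one element. \stopmark
\end{definition}

The definition in \cite[Def.~8]{xia21} also requires $P(\bV)>0$. We allow this case and all others.

\begin{theorem}[Graphical-Neural Equivalence]\label{thm:id}
For all $\cM^*$, $\cG$, and $Q$ as in Def.~\ref{def:id}, we have $I(\Omega(\cG))=I(\Omega^*(\cG))$. In particular, $Q$ is neural identifiable if and only if it is identifiable. \stopmark
\end{theorem}

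In words, passing to neural models neither adds nor removes a possible answer to the query. This is what justifies the procedure of \cite[Alg.~1]{xia21}, which minimizes and maximizes the query over the NCMs that fit the data.

\begin{corollary}[Min-Max Test]\label{cor:test}
The query $Q$ is identifiable if and only if $\inf I(\Omega(\cG))=\sup I(\Omega(\cG))$. In that case, every $\cG$-constrained NCM that is $L_1$-consistent with $\cM^*$ gives $Q$ the value $P^{\cM^*}(\by\mid do(\bx))$. \stopmark
\end{corollary}

\section{Conclusions}

We proved the graphical-neural equivalence (Thm.~\ref{thm:id}) and the representation theorem behind it (Thm.~\ref{thm:rep}) from Fubini's theorem and two identities. Pairwise cancellation replaces each latent variable by a step function (Lem.~\ref{lem:step}), and a telescoping sum turns the resulting mechanisms into networks (Lem.~\ref{lem:net}). The neural counterpart of an SCM is thus the same SCM, run on finitely many suitably weighted values of each latent variable.

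\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Lemmas \ref{lem:step} and \ref{lem:net}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Subtracting a constant, assume $\int g\,d\mu=0$. It suffices to find a finite relation
\begin{equation}\label{eq:rel}
\sum_i \lambda_i\,g(z_i)=0,\qquad z_i\in S,\quad \lambda_i\ge0\ \text{not all zero},
\end{equation}
for then $s$ can take the value $z_i$ on an interval of length proportional to $\lambda_i$.

We induct on $d$, over all probability spaces. For $d=0$, any point will do. For $d\ge1$, let $h$ be the last coordinate of $g$. If $h=0$ almost surely, restrict to $\{h=0\}$ and drop that coordinate. Otherwise, since $h$ has mean zero, $A=\{h>0\}$ and $B=\{h\le0\}$ both have positive measure. On $A\times B$, define
\begin{equation}\label{eq:cancel}
G(a,b)=h(a)\,g(b)-h(b)\,g(a).
\end{equation}
The last coordinate of $G$ vanishes identically. Since $\int_B g=-\int_A g$, and in particular $\int_B h=-\int_A h$,
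\[
\int_{A\times B}G\,d(\mu\otimes\mu)=\int_A h\int_B g-\int_B h\int_A g=0.
\]
Apply the induction hypothesis to the first $d-1$ coordinates of $G$, under the normalized product measure on $A\times B$. It gives $\sum_i\lambda_iG(a_i,b_i)=0$ with $\lambda_i\ge0$ not all zero. Expanding by Eq.~\eqref{eq:cancel} gives a relation of the form \eqref{eq:rel}, because $h(a_i)>0$ and $-h(b_i)\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
List the bits as $b_0(x),\dots,b_{K-1}(x)$ and put $N(x)=\sum_\ell 2^\ell b_\ell(x)$. The integer $N(x)$ determines the bits, so $f(x)=\varphi(N(x))$ on $D$ for some $\varphi:\mathbb Z\to\bbR$ with $\varphi(-1)=0$. By telescoping,
\begin{equation}\label{eq:net}
f(x)=\sum_{n=0}^{2^K-1}\bigl(\varphi(n)-\varphi(n-1)\bigr)\,\sigma\bigl(N(x)-n\bigr).
\end{equation}
This is a network whose hidden layers are the units $b_\ell(x)$ and the units $\sigma(N(x)-n)$.
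\end{proof}

\subsection{Proofs of Theorem \ref{thm:rep} and Corollary \ref{cor:free}}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
The endogenous variables that read a given $U\in\bU$ are pairwise joined by bidirected edges, so they lie in some $\bC_j$. Assign $U$ to one such $j$. Let $W_j$ be the tuple of variables assigned to $j$ (a constant if there are none), and let $\mu_j$ be its law. The $W_j$ are independent, and $f_V$ is a function of $\mathbf{Pa}_V$ and of the $W_j$ with $V\in\bC_j$.

Let $R(w_1,\dots,w_k)=(\bV_{\bx}(w_1,\dots,w_k))_{\bx}$ list the solutions under all interventions. This measurable map has finitely many values, say $d$, and $L_3(\cM^*)$ is its law under $\mu_1\otimes\dots\otimes\mu_k$.

For $j=1,\dots,k$ in turn, do the following. Let $g(w)\in\bbR^d$ be the law of $R$ when its $j$th argument is fixed at $w$ and the others are drawn independently from their current laws. By Fubini's theorem, $g$ is measurable, and drawing the $j$th argument independently from any law $\nu$ gives $R$ the law $\int g\,d\nu$. Lem.~\ref{lem:step} provides a step function $s_j$ with $\int_0^1g(s_j(t))\,dt=\int g\,d\mu_j$. Replace $\mu_j$ by the law of $s_j(\widehat U_j)$; the law of $R$ does not change. After the $k$ replacements,
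\begin{equation}\label{eq:law}
R\bigl(s_1(\widehat U_1),\dots,s_k(\widehat U_k)\bigr)\ \text{ has law }\ L_3(\cM^*).
\end{equation}

Now define $\widehat M$ by the mechanisms
\[
\hat f_V\bigl(\mathbf{pa}_V,(\hat u_j)_{j:V\in\bC_j}\bigr)=f_V\bigl(\mathbf{pa}_V,(s_j(\hat u_j))_{j:V\in\bC_j}\bigr).
\]
Under every intervention, the equations of $\widehat M$ at $(\hat u_j)_j$ are those of $\cM^*$ at $(s_j(\hat u_j))_j$. So \eqref{eq:law} says that $L_3(\widehat M)=L_3(\cM^*)$. Finally, let $T$ consist of all values of endogenous variables and all left endpoints of the intervals of $s_1,\dots,s_k$. Comparisons with $T$ determine each parent's value and each $s_j(\hat u_j)$. By Lem.~\ref{lem:net}, each $\hat f_V$ is a network with two hidden layers, and its inputs are those required by Def.~\ref{def:ncm}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Regard all of $\bU$ as one exogenous variable that is an argument of every mechanism. Independence is then vacuous, and $\bV$ is the only maximal clique. Apply Thm.~\ref{thm:rep}.
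\end{proof}

\subsection{Proofs of Theorem \ref{thm:id} and Corollary \ref{cor:test}}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
A $\cG$-constrained NCM has diagram $\cG$: its arrows are copied from $\cG$, and two vertices lie in a common maximal clique exactly when a bidirected edge joins them. Thus $\Omega(\cG)\subseteq\Omega^*(\cG)$. Together with Thm.~\ref{thm:rep}, this gives
\begin{equation}\label{eq:same}
\{L_3(\cM):\cM\in\Omega(\cG)\}=\{L_3(\cM):\cM\in\Omega^*(\cG)\}.
\end{equation}
Both $P^{\cM}(\bV)$ and $P^{\cM}(\by\mid do(\bx))$ are determined by $L_3(\cM)$, so $I(\Omega(\cG))=I(\Omega^*(\cG))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The set $I(\Omega(\cG))=I(\Omega^*(\cG))$ contains $P^{\cM^*}(\by\mid do(\bx))$. It contains nothing else exactly when its infimum and supremum agree.
\end{proof}

\section{Examples and Further Discussion}

Nothing in this appendix is needed for the proofs.

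\subsection{Substitution and Independence Examples}

\begin{example}
This example, modeled on the triangle example of \cite{rgw}, shows why the replacements are made in turn. Let $W_1,W_2$ be independent and uniform, and put
\[
X=\sigma(W_1-\tfrac12),\qquad Y=\sigma(W_1-W_2),\qquad Z=\sigma(W_2-\tfrac12).
\]
The law of $(X,Y,Z)$ given $W_1=w$ is affine in $w$ on each half of $[0,1]$. So $W_1$ may be replaced by a uniform choice from $\{\frac14,\frac34\}$. After this, only the quarter containing $W_2$ matters, and $W_2$ may be replaced by a uniform choice from $\{\frac18,\frac38,\frac58,\frac78\}$. The set $\{\frac14,\frac34\}$ works for either variable alone, but using it for both changes $P(Y=1)$ from $\frac12$ to $\frac34$. \stopmark
\end{example}

\begin{example}\label{ex:indep}
Mutual independence in Def.~\ref{def:scm} cannot be weakened to pairwise independence. Let $U_X,U_Z,E$ be independent bits with means $\frac12,\frac12,\frac14$, and let $U_Y=U_X\oplus U_Z\oplus E$. Put $X=U_X$, $Z=U_Z$, and $Y=X\oplus Z\oplus U_Y$. The variables $U_X,U_Y,U_Z$ are pairwise independent, so the diagram would be $X\to Y\leftarrow Z$ with no bidirected edge. Here $P(\bV)>0$ and $P(Y=1\mid do(x))=\frac12$. NCMs on this diagram can match $P(\bV)$, but all that do have $P(Y=1\mid do(x))=P(Y=1\mid x)=\frac14$. Both theorems would therefore fail. \stopmark
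\end{example}

\subsection{Cancellation versus Earlier Approaches}\label{app:compare}

The proof in \cite{xia21} rests on the finite-state theorem of \cite{ztb}, quoted there as Fact~3. A shorter proof can be assembled from the literature by applying \cite[Prop.~2]{rgw} to the list $R$ and then using \cite[Lems.~3--5]{xia21}. That is the fairer point of comparison. We share its outer loop over the latent variables and simplify the two parts that carry the work.

\begin{enumerate}[leftmargin=*]
\item \textbf{[Finite mixtures]} The standard proof \cite{bayer} first passes to a subspace in which the measure is nondegenerate. It then uses supporting hyperplanes to place the mean in the interior of a closed convex hull, and concludes because a convex set and its closure have the same interior. The proof in \cite[App.~A]{rgw} avoids hyperplanes. It splits the values into three sets, takes their barycenters, recenters, shears, and projects. It invokes the induction hypothesis on each of the three sets, then lifts the resulting points and mixes them again. Passing to \emph{pairs} removes all of these operations: Eq.~\eqref{eq:cancel} eliminates one coordinate and keeps the others centered, so one use of the induction hypothesis finishes the proof.
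\item \textbf{[Networks]} The construction in \cite{xia21} builds separate networks for sampling, encoding, Boolean evaluation, and decoding, and then threads inputs through the layers to compose them. We compose the functions first and build one network, Eq.~\eqref{eq:net}.
\end{enumerate}

\section{Frequently Asked Questions}

\begin{enumerate}[label=Q\arabic*.,leftmargin=*]
\item Identifiability is often required for all (positive) observational distributions at once. Is that version covered?

\textbf{Answer.} Yes. Apply Thm.~\ref{thm:id} to each distribution generated by a model in $\Omega^*(\cG)$. By Eq.~\eqref{eq:same}, the equivalence also holds for counterfactual queries and for any collection of observational and experimental distributions, which is the setting of \cite{xia23}.

\item Does the shorter proof give anything up?

\textbf{Answer.} It gives up economy of width, on which the theorems of \cite{xia21} make no claim. Each cancellation can double the number of points, so Lem.~\ref{lem:step} uses up to $2^d$ intervals. Carath\'eodory's theorem would reduce this to $d+1$, and \cite{rgw,ztb} give sharper bounds on latent cardinality. We do not reprove those bounds, since the equivalence needs only finiteness.
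\end{enumerate}

\end{document}
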